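# GLOBALLY OPTIMAL LEARNING OF HEAVY-TAILED MULTIVARIATE GENERALIZED GAUSSIAN DISTRIBUTIONS WITH SHAPE BOUNDED AWAY FROM ZERO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting the location, scatter and shape of a multivariate generalized Gaussian distribution by maximum likelihood is a non-convex problem. The existing guarantee for the joint problem is that limit points of block majorization minimization are stationary. This paper replaces stationarity by global optimality. Let the shape range over an interval $[a,b]\subset(0,1]$, and let the $N$ samples in $\mathbb R^p$ not lie in an affine hyperplane. A deterministic algorithm is shown to maximize the log-likelihood over all three parameters, up to an additive error $\varepsilon$, in $K N^2p^2(\log(N/\varepsilon))^{O(1/a^2)}$ real-number operations, where $K$ depends only on $a$. No initial point, statistical model or conditioning assumption is needed. The result covers shapes below $1/2$, where the location subproblem is itself non-convex. A positive lower bound on the shape is necessary, since the likelihood is otherwise unbounded.

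## I. INTRODUCTION

The multivariate generalized Gaussian distribution (MGGD) [1] is a standard model for non-Gaussian data, with uses in image denoising [2] and robust detection [3]. Writing $\|y\|_\Sigma^2=y^T\Sigma^{-1}y$, its density on $\mathbb R^p$ is

$$f(x;\mu,\Sigma,\beta)=\frac{\beta\,\Gamma(p/2)}{2^{p/(2\beta)}\pi^{p/2}\,\Gamma(p/(2\beta))\det(\Sigma)^{1/2}}\exp\Big(-\tfrac12\|x-\mu\|_\Sigma^{2\beta}\Big),\tag{1}$$

with location $\mu$, scatter $\Sigma\succ0$ and shape $\beta>0$. The value $\beta=1$ gives the Gaussian law, and smaller values give heavier tails.

Maximum likelihood estimation (MLE) is well understood when $\mu$ and $\beta$ are known. A fixed-point iteration then finds the scatter matrix for $\beta\le1$ [4]. The problem is geodesically convex for every $\beta$ [5], and an averaged iteration is available for larger shapes [6]. The same fixed-point equation defines Lewis weights, for which linear convergence is known [7], [8]. In [9], a regularized convex formulation estimates location and scatter together, for a known shape above $1/2$.

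The closest work is that of Wang, Zhang, Zhao and Sun [10], who treat all three parameters with $\beta\le1$. They show that the objective is strictly convex in $\beta$ when the other parameters are fixed. They also show that, if the MLE exists, every limit point of their block majorization minimization (BMM) algorithms is stationary. This provides neither a rate nor a comparison with the optimal likelihood, and a local minimizer can be far from optimal (Section II). Moreover, related problems, such as $\ell_q$ minimization with $q<1$ [11] and the minimum covariance determinant [12], are NP-hard.

In this paper, the joint problem is solved globally. For shapes in $[a,b]\subset(0,1]$ with $a$ fixed, and for any samples that affinely span $\mathbb R^p$, the number of real-number operations is polynomial in $N$, $p$ and $\log(1/\varepsilon)$ (Theorem 9). We know of no earlier guarantee of this kind for the joint problem. The key observation is that, even after the scatter matrix adapts to the location, the non-convexity in the location is governed by a positive semidefinite matrix of trace at most one. After a short enumeration, only the shape and $O(1/a^2)$ coordinates of the location have to be searched. A contraction determines all the other unknowns.

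Several ingredients are borrowed. Lemma 2 adapts the contraction argument of Cohen and Peng [7]. The lifting to dimension $p+1$ follows Kent and Tyler [13], and the function $\Phi$ in Lemma 7 is a half-quadratic representation [14]. Searching only a few non-convex directions goes back at least to Vavasis [15], and Lemma 8 is a quantitative Lyapunov–Schmidt reduction.

## II. PROBLEM FORMULATION

Let $x_1,\dots,x_N\in\mathbb R^p$ not lie in an affine hyperplane, so that $N>p$, and let $0<a\le b\le1$. The problem is

$$\underset{\mu\in\mathbb R^p,\ \Sigma\succ0,\ a\le\beta\le b}{\text{minimize}}\quad L(\mu,\Sigma,\beta)=-\sum_{i=1}^N\log f(x_i;\mu,\Sigma,\beta).\tag{2}$$

The substitution $\Sigma=(\beta/N)^{1/\beta}S$ gives $2L/N=F_0+\text{const}$, where for $\zeta\ge0$

$$F_\zeta(\mu,S,\beta)=\log\det S+\frac1\beta\sum_i\big(\|x_i-\mu\|_S^2+\zeta\big)^\beta+\chi(\beta),$$

$$\chi(\beta)=\frac p\beta\log\frac{2\beta}N+2\log\frac{\Gamma(p/(2\beta))}{\beta}.$$

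**Lemma 1.** *For $\beta\in[a,b]$, the sublevel sets of $F_\zeta$ are compact. If $\beta$ ranges over $(0,b]$ instead, then $\inf F_0=-\infty$.*

*Proof:* Let $\bar x$ be the sample mean, and let $\sigma_j>0$ be the eigenvalues of $S^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^T$. Subadditivity of $u\mapsto u^\beta$ gives

$$F_\zeta\ge-\sum_j\log\sigma_j+\Big(\sum_j\sigma_j+N\|\mu-\bar x\|_S^2\Big)^a-\text{const}.$$

On a sublevel set, this keeps each $\sigma_j$ away from $0$ and $\infty$, and then bounds $\mu$.

For the second claim, put $A=\sum_i|x_i-x_1|^{2\beta}$ and $z=p/(2\beta)$. Take $\mu=x_1$ and $S=(A/p)^{1/\beta}I$. By Stirling's formula, $F_0=2z\log(A/N)+O(\log z)$ as $\beta\to0$, while $\lim A\le N-1$. ∎

Thus the existence hypothesis of [10] requires a cutoff $a>0$, and it always holds once the cutoff is imposed.

Local optimality is a weak property here. Take $p=1$, $a=b<1/2$, $x_N=1$ and $x_i=0$ for $i<N$. Minimizing $F_0$ over $S$ leaves $\beta^{-1}\log\sum_i|x_i-\mu|^{2\beta}$ plus a constant. The cusp at $\mu=1$ is a local minimizer, and its value of $L$ exceeds the optimum by at least $\frac N2\log(N-1)$.

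**Smoothing.** For $0<\varepsilon\le1/2$, set

$$\eta=(a\varepsilon/N^2)^{1/a},\qquad\lambda=\log(1/\eta).$$

Then $\eta\le\min\{8^{-1/a},\varepsilon/N^2\}$ and $0\le F_\eta-F_0\le N\eta^a/a=\varepsilon/N$. It therefore suffices to minimize $F_\eta$ up to an error $\eta$.

Fix a global minimizer $(\mu^*,S^*,\beta^*)$ of $F_\eta$, with value $F^*$. Write $\|\cdot\|_*=\|\cdot\|_{S^*}$ and

$$r_i^{*2}=\|x_i-\mu^*\|_*^2+\eta,\qquad t_i^*=(\beta^*-1)\log r_i^{*2},\qquad W^*=\sum_ie^{t_i^*}.$$

Stationarity in $\mu$ and $S$ reads

$$\sum_ie^{t_i^*}(x_i-\mu^*)=0,\qquad S^*=\sum_ie^{t_i^*}(x_i-\mu^*)(x_i-\mu^*)^T.\tag{3}$$

**Conventions.** The letters $c,C$ denote positive absolute constants, and $K$ denotes a positive constant depending only on $a$. They may change between occurrences. Two positive numbers or matrices are *comparable* if each is at most $K$ times the other. The Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

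Costs are counted in the real-number model. Arithmetic, comparisons, elementary functions and $\log\Gamma$ cost one operation each. A symmetric $p\times p$ eigendecomposition costs $O(p^3)$.

## III. THE FIXED-POINT METHOD

For $\nu\in\mathbb R^p$, $\zeta\in[\eta,2]$, $\beta\in[a,1]$ and log-weights $t\in\mathbb R^N$, define

$$S_\nu(t)=\sum_ie^{t_i}(x_i-\nu)(x_i-\nu)^T,\qquad\Psi_i(t)=(\beta-1)\log\big(\|x_i-\nu\|^2_{S_\nu(t)}+\zeta\big).$$

The map $\Psi$ is a smoothed form of the scatter update in [4], [10]. One evaluation costs $O(Np^2)$ operations.

**Lemma 2.** *The map $\Psi$ is $(1-a)$-Lipschitz in $\|\cdot\|_\infty$. Its unique fixed point $t(\nu,\zeta,\beta)$ satisfies*

$$\|t-t(\nu,\zeta,\beta)\|_\infty\le\|\Psi(t)-t\|_\infty/a\quad\text{for all }t.\tag{4}$$

*At the fixed point, $r_i^2=\|x_i-\nu\|^2_{S_\nu(t)}+\zeta$ lies in $[\eta,3^{1/a}]$. In particular, $|t_i|\le|\log r_i^2|\le\lambda$.*

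*Proof:* If $\|t-t'\|_\infty\le d$, then $e^{-d}S_\nu(t')\preceq S_\nu(t)\preceq e^dS_\nu(t')$. This gives the Lipschitz bound and hence (4). Since $e^{t_i}\|x_i-\nu\|^2_{S_\nu(t)}\le1$, the fixed point satisfies $r_i^{2\beta}=e^{t_i}r_i^2\le1+\zeta^\beta\le3$. ∎

The proof uses only that the vectors $x_i-\nu$ span the space. By (3), $t^*=t(\mu^*,\eta,\beta^*)$.

**Frames.** Let $\delta=ca^2$, with $c$ small enough for the proofs below. A *frame* at $(\nu,\zeta,\bar\beta)$ is a vector $t^0$ with $\|\Psi(t^0)-t^0\|_\infty\le\delta$. It is found by $K\lambda$ iterations started at $0$. Associate with it

$$S^0=S_\nu(t^0),\quad y_i=(S^0)^{-1/2}(x_i-\nu),\quad w_i=e^{t_i^0},\quad W=\sum_iw_i,\quad r_i^2=|y_i|^2+\zeta.$$

Then $\sum_iw_iy_iy_i^T=I$. By Lemma 2, $r_i\le K$ and $|\log r_i^2|\le2\lambda$.

A vector $m$ in frame coordinates represents the location $\nu+(S^0)^{1/2}m$. A radius $\rho>0$ is *admissible* if $\rho\le\min_ir_i$ and $\rho^2W\le1$. Finally, put

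$$\|z\|_w^2=\sum_iw_ir_i^2|z_i|^2,\qquad U=\frac1W\sum_i\frac{w_i}{r_i^2}y_iy_i^T.$$

Let $P_k$ be the orthogonal projector onto $k$ leading eigenvectors of $U$, with $P_0=0$ and $P_k=I$ for $k\ge p$.

**Lemma 3.** *For all $z\in\mathbb C^N$ and $k\ge0$,*

$$\Big|(I-P_k)\frac1W\sum_iw_iz_iy_i\Big|\le\frac{\|z\|_w}{\sqrt{(k+1)W}}.$$

*Proof:* Let $v$ be a unit vector in the range of $I-P_k$. By Cauchy–Schwarz, $|W^{-1}\sum_iw_iz_iv^Hy_i|\le W^{-1/2}\|z\|_w(v^HUv)^{1/2}$. Since $\operatorname{tr}U\le1$, we have $v^HUv\le1/(k+1)$. ∎

We next allow complex arguments. For $(\tau,m,\beta)\in\mathbb C^N\times\mathbb C^p\times\mathbb C$, put

$$\tilde y_i=y_i-m,\qquad\tilde S=\sum_iw_ie^{\tau_i}\tilde y_i\tilde y_i^T,\qquad Q_i=\tilde y_i^T\tilde S^{-1}\tilde y_i+\zeta.$$

With the principal logarithm, the iteration $t\leftarrow\Psi(t)$ for $t=t^0+\tau$ becomes

$$\tau_i\leftarrow(\beta-1)\log Q_i-t_i^0.\tag{5}$$

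**Lemma 4.** *Let $\rho$ be admissible, and let $\Omega=\{(m,\beta):|m|<\delta\rho,\ |\beta-\bar\beta|<\delta/\lambda\}$. On $\Omega$, iteration (5) started at $0$ converges with ratio $1-a/2$ to a holomorphic function $\tau(m,\beta)$, which is real at real arguments. At this fixed point,*

$$\|\tau\|_\infty\le C\delta/a,\qquad\|\tilde S-I\|\le\tfrac12,\qquad|Q_i-r_i^2|\le\tfrac12r_i^2.$$

*Its derivative $\dot\tau$ with respect to $m$ in a direction $\dot m$ satisfies*

$$\|\dot\tau\|_\infty\le\frac{C|\dot m|}{a\rho},\qquad\|\dot\tau\|_w\le\frac{C\sqrt W\,|\dot m|}{a}.\tag{6}$$

*Proof:* Let $\kappa$ be a small absolute multiple of $a$, and suppose $\|\tau\|_\infty\le\kappa$ and $|m|\le\kappa\rho$. Let $Z$ have rows $\sqrt{w_i}\,\tilde y_i^T$. It differs from a real matrix with orthonormal columns by a matrix of norm $\sqrt W|m|\le\kappa$. Hence

$$\|Z\|\le1+\kappa,\quad|\tilde y_i|\le(1+\kappa)r_i,\quad\|\tilde S-I\|\le C\kappa,\quad|Q_i-r_i^2|\le C\kappa r_i^2.\tag{7}$$

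Differentiate in an arbitrary direction $(\dot\tau,\dot m)$. With $\omega=\sum_iw_ie^{\tau_i}\tilde y_i$, so that $|\omega|\le C\sqrt W$, we obtain

$$\dot Q_i=-\tilde y_i^TA\tilde y_i-2\dot m^T\tilde S^{-1}\tilde y_i,$$

$$A=\tilde S^{-1}\big(Z^T\operatorname{diag}(e^{\tau_j}\dot\tau_j)Z-\dot m\omega^T-\omega\dot m^T\big)\tilde S^{-1}.$$

For any matrix $B$,

$$\big\|(\tilde y_i^TB\tilde y_i/r_i^2)_i\big\|_w^2\le(1+\kappa)^2\sum_iw_i|B\tilde y_i|^2\le(1+\kappa)^4\|B\|_F^2.\tag{8}$$

By duality, $\|Z^T\operatorname{diag}(z)Z\|_F\le(1+\kappa)^2\|z\|_w$. Consequently,

$$\|A\|\le(1+C\kappa)\|\dot\tau\|_\infty+C\sqrt W|\dot m|,\qquad\|A\|_F\le(1+C\kappa)\|\dot\tau\|_w+C\sqrt W|\dot m|.$$

The derivative of (5) is $\dot\Psi_i=(\beta-1)\dot Q_i/Q_i$. We have $|\beta-1|\le1-a+\kappa$, and $\kappa$ can be chosen so that $(1-a+\kappa)(1+C\kappa)\le1-a/2$. Using (7), (8), $\|(1/r_i)_i\|_w=\sqrt W$ and admissibility, we get

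$$\|\dot\Psi\|_\infty\le(1-\tfrac a2)\|\dot\tau\|_\infty+C|\dot m|/\rho,\qquad\|\dot\Psi\|_w\le(1-\tfrac a2)\|\dot\tau\|_w+C\sqrt W|\dot m|.\tag{9}$$

For $(m,\beta)\in\Omega$, the image of $\tau=0$ has sup norm at most $C\delta$. This follows from (7) with $\delta$ in place of $\kappa$, the definition of a frame, and $|\beta-\bar\beta||\log r_i^2|\le2\delta$.

Choose $\delta$ so that $C\delta\le a\kappa/4$. Then (5) is a contraction of the ball $\|\tau\|_\infty\le\kappa$, and its fixed point has norm at most $2C\delta/a$. The fixed point is holomorphic as a uniform limit of holomorphic iterates. Differentiating the fixed-point equation and applying (9) gives (6). ∎

By uniqueness, $t^0+\tau(m,\beta)$ is the fixed point of Lemma 2 whenever $m$ is real and $\beta\in[a,1]$. Define on $\Omega$

$$g(m,\beta)=\frac1W\sum_iw_ie^{\tau_i(m,\beta)}(y_i-m).$$

This is a multiple of the location step of BMM, and $|g|\le K$.

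## IV. POLYNOMIAL MODELS

Three classical results are needed.

*Fact 1:* Let $\varphi$ be holomorphic, possibly vector-valued, with $|\varphi|\le M$ on the polydisc $\{|u_j|<4\}\subset\mathbb C^d$. Form its tensor Chebyshev interpolant of degree $n$ in each variable, using values with errors at most $\xi$. The error on $[-1,1]^d$ is at most $(n+1)^d(C_dM2^{-n}+\xi)$, where $C_d$ depends only on $d$. This follows by truncating the Taylor series, since the univariate Lebesgue constant is at most $n+1$ [16].

*Fact 2:* A polynomial of degree $n$ bounded by $M$ on $[-1,1]$ is bounded by $eM$ on the disc $|u|\le1/n$. This is Bernstein's growth inequality on ellipses [17]. It extends to vector values by taking inner products.

*Fact 3:* The solvability of $O(d)$ polynomial equations and inequalities of degree at most $n\ge2$ in $d$ real variables can be decided in $(dn)^{O(d)}$ operations [18].

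A small change of shape can move the fitted location by much more than its distance to the nearest sample. The next lemma finds, at polylogarithmic cost, the short shape intervals on which this motion is controlled.

**Lemma 5.** *Let $G:\{|u|<8\}\to\mathbb C^p$ be holomorphic, real on the real axis, and bounded by $M$. Let $0<\theta\le M$, $\Lambda\ge1$ and $n=\lceil C\log(2M\Lambda/\theta)\rceil$. From $n+1$ values of $G$ at real points, each accurate to $\theta/(Cn)$, one can list $O(\Lambda n^3)$ intervals in $p(n\Lambda)^C$ operations, with the following property. Every $u^*\in[-1,1]$ with $|G(u^*)|\le\theta$ lies in a listed interval $[u_0-\ell,u_0+\ell]$ such that $|G|\le9\theta$ on the disc $|u-u_0|\le\Lambda\ell$.*

*Proof:* By Fact 1, compute a real polynomial $\hat G$ of degree at most $n$ with $|\hat G-G|\le\theta/2$ on $[-2,2]$. If $|\hat G|^2\equiv4\theta^2$, no such $u^*$ exists. Otherwise, let $\mathcal Z$ consist of $\pm2$ and the at most $2n$ roots of $|\hat G|^2-4\theta^2$ in $[-2,2]$.

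Put $D=\operatorname{dist}(u^*,\mathcal Z)\le2$. At a root, $|G|\ge3\theta/2$. Cauchy's estimate gives $|G'|\le M$ on $[-2,2]$, so $D\ge\theta/(2M)$.

On $[u^*-D,u^*+D]$ we have $|\hat G|\le2\theta$, and hence $|G|\le5\theta/2$. The degree-$n$ Taylor polynomial of $G$ at $0$ is within $\theta/2$ of $G$ on $|u|\le4$. Applying Fact 2 to this polynomial gives

$$|G(u)|\le3e\theta+\theta/2<9\theta\qquad\text{for }|u-u^*|\le D/n.$$

Choose a power of two $\ell$ with $D/(4n\Lambda)<\ell\le D/(2n\Lambda)$. A dyadic interval of length $2\ell$ containing $u^*$ then has the required property, and it lies within $4n\Lambda\ell$ of $\mathcal Z$.

There are $O(n)$ possible values of $\ell$. Locate the points of $\mathcal Z$ to the smallest of these scales by bisection and Fact 3. For each scale and each point, list the $O(n\Lambda)$ nearby dyadic intervals that meet $[-1,1]$. ∎

## V. A GLOBAL ALGORITHM FOR MGGD PARAMETER LEARNING

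Put

$$k=\lceil C/a^2\rceil,\qquad\gamma=\frac{\delta}{200\sqrt k},\qquad h=\frac{\delta}{8\lambda},$$

where $C$ is large enough for Lemma 8. Define also

$$R^*=\min_ir_i^*,\qquad\rho^*=\min\{1,R^*,(W^*)^{-1/2}\}.$$

Since $R^*\ge\sqrt\eta$ and $W^*\le N/\eta\le\eta^{-2}$, we have $\eta\le\rho^*\le1$. A pair $(\rho,\bar\beta)$ with $\bar\beta\in[a,b]$ is called *correct* if

$$\rho^*/4<\rho\le\rho^*/2,\qquad|\bar\beta-\beta^*|\le h.$$

We write $\beta=\bar\beta+hu$ and $\beta^*=\bar\beta+hu^*$. The disc $|u|<8$ is then the shape domain of Lemma 4.

Two identities will be used repeatedly. By (3),

$$S_\nu(t^*)=S^*+W^*(\nu-\mu^*)(\nu-\mu^*)^T\preceq\big(1+W^*\|\nu-\mu^*\|_*^2\big)S^*.\tag{10}$$

For the map $\Psi$ with parameters $(\nu,\zeta,\beta)$,

$$\Psi_i(t^*)-t_i^*=(\beta-1)\log\frac{\|x_i-\nu\|^2_{S_\nu(t^*)}+\zeta}{r_i^{*2}}+(\beta-\beta^*)\log r_i^{*2}.\tag{11}$$

**The Anchor Step.** Apply Lemma 2 to the lifted vectors $(x_i,1)\in\mathbb R^{p+1}$, with center $0$, smoothing $\eta$ and shape $\bar\beta$. Compute $\hat t$ within sup distance $1$ of the fixed point, and set $\hat\nu=\sum_ie^{\hat t_i}x_i/\sum_ie^{\hat t_i}$.

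**Lemma 6.** *If $(\rho,\bar\beta)$ is correct, then some $\nu\in\{x_1,\dots,x_N,\hat\nu\}$ satisfies $\|\nu-\mu^*\|_*\le K\rho$.*

*Proof:* Since $R^*\le K$, we have $\min\{R^*,(W^*)^{-1/2}\}\le K\rho$. If $R^*\le(W^*)^{-1/2}$, take the sample nearest to $\mu^*$ in $\|\cdot\|_*$.

Otherwise $1/W^*<r_i^{*2}$ for all $i$. The linear change $(x_i,1)\mapsto(x_i-\mu^*,1)$ turns the lifted scatter matrix at $t^*$ into $\operatorname{diag}(S^*,W^*)$, by (3). The lifted squared norms are therefore $\|x_i-\mu^*\|_*^2+1/W^*$. Thus the lifted map moves $t^*$ by at most $\log2+h\lambda$, and (4) gives $\|\hat t-t^*\|_\infty\le K$. By Jensen's inequality,

$$(\hat\nu-\mu^*)(\hat\nu-\mu^*)^T\preceq\frac{\sum_ie^{\hat t_i}(x_i-\mu^*)(x_i-\mu^*)^T}{\sum_ie^{\hat t_i}}\preceq\frac K{W^*}S^*.$$

Hence $\|\hat\nu-\mu^*\|_*\le K(W^*)^{-1/2}\le K\rho$. ∎

**The Net Step.** The error $K\rho$ must now be reduced to $\gamma\rho$. A net of the whole ball would have exponentially many points in $p$. Global optimality of $\mu^*$ confines it near a subspace of bounded dimension.

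**Lemma 7.** *From $(\rho,\bar\beta,\nu)$ one can list $K\lambda^3$ locations in $KNp^2\lambda^C$ operations. If $(\rho,\bar\beta)$ is correct and $\nu$ is as in Lemma 6, then a listed location $\nu_0$ satisfies $\|\nu_0-\mu^*\|_*\le\gamma\rho$.*

*Proof:* Put $\zeta=\eta+\rho^2$ and compute a frame at $(\nu,\zeta,\bar\beta)$. For the analysis, let $t^\circ=t(\nu,\zeta,\beta^*)$, with associated radii $r_i^\circ$, and put $\Delta=t^*-t^\circ$.

*Step 1: the weights are comparable.* The numbers $(\|x_i-\nu\|_*^2+\zeta)^{1/2}$ and $r_i^*$ are both at least $\rho$, and they differ by at most $K\rho$. They are therefore comparable. By (10), so are $S_\nu(t^*)$ and $S^*$. Equations (11) and (4) now give $\|\Delta\|_\infty\le K$.

Lemma 4, applied at $m=0$ with any admissible radius, gives $\|t^\circ-t^0\|_\infty\le1$. Hence $S^0,W,r_i$ are comparable to $S^*,W^*,r_i^\circ$, respectively.

*Step 2: a weighted estimate.* We claim that

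$$\|\Delta\|_w\le K\rho\sqrt W.\tag{12}$$

If $\beta^*=1$, then $\Delta=0$. Otherwise let $s=(1-\beta^*)/\beta^*\le1/a$ and

$$\Phi(t)=\log\det S_\nu(t)+\sum_i\big(\zeta e^{t_i}+se^{-t_i/s}\big)+p+\chi(\beta^*).$$

By the Cauchy–Binet formula, the first term is the logarithm of a nonnegative combination of exponentials of linear forms. It is therefore convex. The fixed-point equation gives

$$e^{-t_i^\circ/s}=(r_i^\circ)^{2\beta^*}=e^{t_i^\circ}(r_i^\circ)^2,$$

which says that $\nabla\Phi(t^\circ)=0$.

Use this identity, its analogue at $t^*$, and $\sum_ie^{t_i}\|x_i-\nu\|^2_{S_\nu(t)}=p$. Together with (10), they yield

$$\Phi(t^\circ)=F_\zeta(\nu,S_\nu(t^\circ),\beta^*)\ge F^*,$$

$$\Phi(t^*)=F^*+\log\big(1+W^*\|\nu-\mu^*\|_*^2\big)+\rho^2W^*\le F^*+K\rho^2W.$$

The inequality in the first line uses $\zeta\ge\eta$ and the global optimality of $F^*$.

All terms of $\Phi$ are convex, and $e^{-x}-1+x\ge x^2/(2+|x|)$ for real $x$. Hence

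$$\Phi(t^*)-\Phi(t^\circ)\ge\sum_ie^{-t_i^\circ/s}\frac{\Delta_i^2}{2s+|\Delta_i|}\ge\frac{\|\Delta\|_w^2}{K},$$

where the last inequality uses Step 1. This proves (12).

*Step 3: the subspace.* Let $m^*$ be the frame coordinates of $\mu^*$, so that $|m^*|\le K\rho$. By (3),

$$\frac{W^*}Wm^*=g(0,\beta^*)+\frac1W\sum_iw_iz_iy_i,\qquad z_i=\frac{e^{t_i^*}-e^{t_i^\circ}}{w_i},\qquad|z_i|\le K|\Delta_i|.$$

By Lemma 3 and (12), the last sum, including the factor $1/W$, has norm at most $K\rho$. For every $j\ge1$, it also lies within $K\rho/\sqrt j$ of the range of $P_j$.

In particular, $G(u)=g(0,\bar\beta+hu)/\rho$ satisfies $|G(u^*)|\le\theta$ for a constant $\theta=K$. Also $|G|\le K/\eta$ on $|u|<8$. Apply Lemma 5 with a parameter $\Lambda$. By Schwarz's lemma, the center $u_0$ of some listed interval satisfies $|G(u^*)-G(u_0)|\le18\theta/\Lambda$.

For each listed center, let $E$ be spanned by the range of $P_j$ and an approximation of $G(u_0)$ with error at most $1/\Lambda$. For the center just found,

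$$\operatorname{dist}(m^*,E)\le K\rho\,(j^{-1/2}+\Lambda^{-1}),$$

with $K$ independent of $j$ and $\Lambda$.

Choose $j$ and $\Lambda$ large in terms of $a$, so that this distance is at most $\gamma\rho/2$ when measured in $\|\cdot\|_*$. In each $E$, list a net of the ball of radius $K\rho$, with mesh at most $\gamma\rho/2$ in $\|\cdot\|_*$. Step 1 shows that a Euclidean mesh $\gamma\rho/K$ suffices. Since $\dim E\le j+1$, each net has at most $K$ points. There are $K\lambda^3$ centers, and each value of $G$ costs $K\lambda$ iterations of (5). ∎

**The Pinned Step.** Near $\nu_0$, we prescribe the shape and $k$ coordinates of the location. A reweighted mean update finds the remaining coordinates.

**Lemma 8.** *From $(\rho,\bar\beta,\nu_0)$ one can list feasible triples $(\mu,S,\beta)$, and evaluate $F_\eta$ at them, in $KNp^2\lambda^{Ck}$ operations. If $(\rho,\bar\beta)$ is correct and $\|\nu_0-\mu^*\|_*\le\gamma\rho$, then a listed triple satisfies $F_\eta\le F^*+\eta$.*

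*Proof:* Compute a frame at $(\nu_0,\eta,\bar\beta)$. The ratio $(\|x_i-\nu_0\|_*^2+\eta)^{1/2}/r_i^*$ lies in $[1-\gamma,1+\gamma]$. By (10), (11) and (4),

$$\|t^0-t^*\|_\infty\le(C\gamma+h\lambda+\delta)/a\le C\delta/a.$$

Thus $S^0,r_i^2,W$ are within a factor $2$ of $S^*,r_i^{*2},W^*$. It follows that $\rho$ is admissible, and that the frame coordinates of $\mu^*$ satisfy $|m^*|\le2\gamma\rho$.

*Step 1: a contraction in the location.* Write $P=P_k$. For $v$ in the complex range of $P$, define

$$H(m)=v+(I-P)\big(m+g(m,\beta)\big).$$

Its derivative in a direction $\dot m$ is

$$\dot H=(I-P)\frac1W\sum_iw_i\Big[(1-e^{\tau_i})\dot m+e^{\tau_i}\dot\tau_iy_i-e^{\tau_i}\dot\tau_im\Big].$$

Lemmas 3 and 4 show that, on $\Omega$,

$$|\dot H|\le C\|\tau\|_\infty|\dot m|+\frac{C\|\dot\tau\|_w}{\sqrt{kW}}+C|m|\|\dot\tau\|_\infty\le\frac Ca\big(\delta+k^{-1/2}\big)|\dot m|.$$

Our choices of $\delta$ and $k$ make this at most $|\dot m|/2$.

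*Step 2: an analytic family containing the optimum.* By (3), $g(m^*,\beta^*)=0$. Hence $m^*$ is a fixed point of $H$ for $(v,\beta)=(Pm^*,\beta^*)$. Put $G(u)=(I-P)g(0,\bar\beta+hu)/\rho$. For these parameters,

$$\rho|G(u^*)|=|H(0)-H(m^*)+(I-P)m^*|\le\tfrac32|m^*|\le3\gamma\rho.$$

Apply Lemma 5 with $\theta=3\gamma$, $\Lambda=4$ and $M=K/\eta$. Some listed interval $[u_0-\ell,u_0+\ell]$ contains $u^*$ and satisfies $|G|\le27\gamma$ on $|u-u_0|\le4\ell$.

Fix a real orthonormal basis of the range of $P$. Use as variables the coordinates of $v/(2\gamma\rho)$, together with $(u-u_0)/\ell$. There are $d\le k+1$ of them. On their polydisc of radius $4$,

$$|H(0)|\le(8\sqrt k+27)\gamma\rho\le\delta\rho/4.$$

So $H$ is a contraction of the ball $|m|\le\delta\rho/2$. Its fixed point is holomorphic in the $d$ variables, and real when they are real.

Evaluate $\tilde S$ and $Q_i$ at this fixed point $m$ and at $\tau(m,\beta)$, and define

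$$\varphi=\log\det\tilde S+\frac1\beta\sum_iQ_i^\beta+\chi(\beta),$$

where $\log\det\tilde S=\operatorname{tr}\log\tilde S$. By Lemma 4 and Stirling's formula, $\varphi$ is holomorphic and $|\varphi|\le KN^2$.

Let $\mathcal B$ be the box of points in $[-1,1]^d$ for which $\beta\in[a,b]$. At a point of $\mathcal B$, the number $\varphi+\log\det S^0$ is the value of $F_\eta$ at the feasible triple

$$\big(\nu_0+(S^0)^{1/2}m,\ (S^0)^{1/2}\tilde S(S^0)^{1/2},\ \beta\big).\tag{13}$$

The point corresponding to $(Pm^*,u^*)$ belongs to $\mathcal B$. By uniqueness of the two fixed points, it gives $(\mu^*,S^*,\beta^*)$. Therefore $\min_{\mathcal B}\varphi+\log\det S^0=F^*$.

*Step 3: minimization.* A value of $\varphi$ can be computed to accuracy $\eta^K$ by $K\lambda$ iterations of $H$, each using $K\lambda$ iterations of (5). Indeed, errors in a contraction accumulate geometrically, and both fixed points lie well inside their domains. Cauchy's estimate bounds all relevant Lipschitz constants by $K\eta^{-C}$.

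By Fact 1, $(K\lambda)^d$ such values give a polynomial $\hat\varphi$, of degree $K\lambda$ in each variable, with $|\hat\varphi-\varphi|\le\eta/8$ on $\mathcal B$. Using Fact 3 and bisection, find a level $\alpha\le\min_{\mathcal B}\hat\varphi+\eta/8$ for which $\{\hat\varphi\le\alpha\}$ meets $\mathcal B$. Next halve $\mathcal B$ a total of $K\lambda$ times, cycling through the coordinates, and always keep a half that meets this set.

Since $\varphi$ is $KN^2$-Lipschitz on $\mathcal B$, the center of the final box satisfies $\varphi\le\min_{\mathcal B}\varphi+\eta/2$. Computing (13) there to accuracy $\eta^K$ gives $F_\eta\le F^*+\eta$.

Perform Step 3 for each of the $K\lambda^3$ listed intervals whose box is nonempty. The total cost is $KNp^2\lambda^{Ck}$. ∎

The three steps are combined in Algorithm 1.

---

**Algorithm 1** Global MLE of an MGGD

Set $\eta,\lambda,\delta,k,\gamma,h$ as above.

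**for** each power of two $\rho\in[\eta/4,1/2]$ and each $\bar\beta\in[a,b]\cap(a+h\mathbb Z)$ **do**

1) form the $N+1$ anchors of Lemma 6
2) for each anchor, list the locations of Lemma 7
3) for each listed location, list the triples of Lemma 8

**end for**

Select the triple $(\mu,S,\beta)$ with the smallest $F_\eta$, and return $(\mu,(\beta/N)^{1/\beta}S,\beta)$.

---

**Theorem 9** (Global Optimality). *Let $0<a\le b\le1$ and $0<\varepsilon\le1/2$. Suppose that $x_1,\dots,x_N\in\mathbb R^p$ do not lie in an affine hyperplane. Then Problem (2) has a minimizer, and Algorithm 1 returns a feasible point satisfying*

$$L(\hat\mu,\hat\Sigma,\hat\beta)\le\min L+\varepsilon$$

*in at most*

$$K\,N^2p^2\big(\log(N/\varepsilon)\big)^{C/a^2}$$

*real-number operations. Here $C$ is absolute and $K$ depends only on $a$. As $\varepsilon\to0$, the distance from the output to the set of global minimizers tends to zero.*

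*Proof:* Existence follows from Lemma 1. One of the enumerated pairs $(\rho,\bar\beta)$ is correct. For that pair, Lemmas 6, 7 and 8 produce a triple with $F_\eta\le F^*+\eta$, and the selected triple is at least as good. Its value of $F_0$ exceeds the minimum by at most $\eta+\varepsilon/N\le2\varepsilon/N$. This is the stated bound on $L$.

The algorithm does not need to recognize the correct branch. Every branch runs for the prescribed numbers of steps. All evaluations take place at real arguments, where the scatter matrices are positive definite and $Q_i\ge\eta$, so they are always defined. A wrong branch can only add feasible candidates.

There are $K\lambda^2$ pairs, $N+1$ anchors per pair, and $K\lambda^3$ locations per anchor. Each location costs $KNp^2\lambda^{Ck}$ operations. Since $k=O(1/a^2)$ and $\lambda\le K\log(N/\varepsilon)$, the operation count follows. The last assertion follows from continuity and the compactness in Lemma 1. ∎

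## VI. CONCLUSIONS

For shapes in $[a,b]\subset(0,1]$ with $a$ fixed, and for affinely spanning samples, the joint MLE problem of the MGGD can be solved to global accuracy $\varepsilon$ in a number of real-number operations polynomial in $N$, $p$ and $\log(1/\varepsilon)$. This strengthens the stationarity guarantee of [10] to global optimality, with a worst-case bound that does not depend on the conditioning of the data. The guarantee applies to Algorithm 1 and not to plain BMM. The constant $K$ obtained from the proofs is very large, so no claim of practical speed is made. Bit complexity, and whether the dependence on $1/a$ can be made polynomial, are not addressed here.
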